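# An Optimal Linear-Time Test of Independence with Adaptive Test Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the smallest dependence that a kernel independence test can detect on a given computational budget. Suppose that the kernel eigenvalues decay as $i^{-b}$, with $b>1$. With $n$ observations and $q\ge n$ kernel evaluations, the smallest detectable value of HSIC is of order $1/n+q^{-(2b+1)/4}$. If the evaluations must be chosen in advance, it is $1/n+q^{-1+1/(4b)}$. The first rate is attained by a single test that selects its test locations adaptively, runs in $O(q)$ time, does not know $b$, and has a distribution-free threshold. For $b>3/2$, this test matches the rate of the quadratic-time HSIC test in $O(n)$ time. For $b<3/2$, no test with $O(n)$ kernel evaluations does so. Without adaptivity, none does so for any $b$.

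## 1 Introduction

We study how much power an independence test must give up in order to run in linear time. The benchmark is the test based on the Hilbert–Schmidt Independence Criterion (HSIC; Gretton et al., 2005). From $n$ observations it detects an HSIC of order $1/n$, which is optimal (Kim and Schrab, 2023), at a cost of order $n^2$.

Cheaper tests read only part of the kernel matrices. Block statistics and incomplete U-statistics average over a prescribed set of pairs (Zhang et al., 2018; Schrab et al., 2022), and at linear cost they detect an HSIC of order $n^{-1/2}$. Nyström methods compare the whole sample with a set of landmarks (Kalinke and Szabó, 2023; Chatalic et al., 2025). Under polynomial eigenvalue decay, their guarantees require the number of landmarks to grow as a power of $n$. Thinning gives near-linear-time two-sample tests when the eigenvalues decay much faster (Domingo-Enrich et al., 2023; Carrell et al., 2025). Other accelerations exploit the explicit form of particular kernels (Choi and Kim, 2024; Choi et al., 2026).

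Jitkrittum, Szabó and Gretton (2016) proposed the Finite Set Independence Criterion (FSIC), which measures dependence at a few test locations and can be computed in linear time. They proved consistency. In their experiments, locations tuned on held-out data did much better than random features, and often about as well as the quadratic-time test. This raises two questions. Can an adaptive linear-time test be guaranteed to match the rate of the quadratic-time test? Is adaptivity needed?

We answer both questions for general kernels with polynomial eigenvalue decay. Linear time suffices when the decay exponent exceeds $3/2$, and fails when it is below $3/2$. Adaptivity improves the rate by a power of $n$ for every exponent. Our test uses many locations, but evaluates most of them on few observations. The lower bounds hold for every procedure that accesses the kernels by evaluating them. The results concern rates: we have not optimized the constants, which are large, and we report no experiments.

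Several ingredients are borrowed. The test combines multilevel estimation (Giles, 2008), sampling by residual norms (Chen et al., 2025), coarse-to-fine selection (Rudi et al., 2018), randomized diagonal estimation (Bekas et al., 2007), and a studentized split statistic (Shekhar et al., 2023). Kernel query lower bounds for learning problems appear in Cesa-Bianchi et al. (2015) and Fernandez et al. (2019). Our hard instance is related to the partially observed Wishart matrices of Brennan et al. (2021), where the observed entries are fixed in advance.

## 2 Budgeted Independence Tests

We first define the testing problem. We then construct a multilevel version of FSIC and bound its power.

### 2.1 Testing with Few Kernel Evaluations

Let $k$ and $l$ be measurable positive semidefinite kernels on $\mathcal X$ and $\mathcal Y$, bounded by one. Let $\mathcal H$ be the reproducing kernel Hilbert space of their product, assumed separable, with feature map $\phi(x,y)=k(x,\cdot)\otimes l(y,\cdot)$. For $(X,Y)\sim P_{xy}$, define
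$$u(v,w):=\operatorname{cov}[k(X,v),l(Y,w)],\qquad \mathrm{HSIC}:=\|u\|_{\mathcal H}^2 .$$
FSIC is built from the values of $u$ at finitely many test locations $(v,w)$.

**Assumption 1.** The eigenvalues of $\bar\Sigma:=\int\phi\otimes\phi\;\mathrm d\tfrac12(P_{xy}+P_xP_y)$ satisfy $\lambda_i\le c_\lambda i^{-b}$, where $b>1$ and $c_\lambda>0$.

For example, with Gaussian kernels on bounded subsets of Euclidean space, this holds for every $b$, uniformly over distributions (Belkin, 2018).

**Definition 1 (Budgeted tests).** A test with budget $q$ receives $n$ i.i.d. observations and knows the kernels only through at most $q$ evaluations, at any points it chooses. It has a *fixed design* if it chooses all these points before seeing any kernel value. This choice may be random and may depend on the sample.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ for all kernels and all product distributions. It *detects* $r$ if it has power at least $1-\beta$ whenever Assumption 1 holds and $\mathrm{HSIC}\ge r$.

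Block tests, incomplete U-statistics, Nyström tests with uniform landmarks, and FSIC with random locations all have fixed designs. In running times, we charge one unit for a kernel evaluation, a real arithmetic operation, or a uniform random draw.

### 2.2 Multilevel FSIC and Adaptive Test

From two observations $(x,y)$ and $(x',y')$, form
$$Z:=\tfrac14\big[\phi(x,y)+\phi(x',y')-\phi(x,y')-\phi(x',y)\big].$$
Then $\|Z\|\le1$ and $\mu:=\mathbb EZ=u/2$. By Cauchy–Schwarz, $\Sigma:=\mathbb E[Z\otimes Z]\preceq\bar\Sigma$. Under independence, $Z$ and $-Z$ have the same law. An inner product of two such vectors takes eight kernel evaluations, and $\langle Z,u\rangle$ combines the values of $u$ at four test locations.

The idea is as follows. After $m$ well-chosen locations have been accounted for, the remaining part of $\Sigma$ has Hilbert–Schmidt norm about $m^{1/2-b}$. The next $m$ locations therefore need only $nm^{1/2-b}$ observations, at a cost of $nm^{3/2-b}$. For $b>3/2$, these costs are summable over geometrically growing $m$.

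**Selecting the Locations.** Put $\rho:=2^{21}$, $\gamma_j:=\rho^{-j}$ and $L_j:=L(j+1)$, where $L$ is a large integer depending only on $\beta$. We build operators $R_0=I,R_1,R_2,\dots$ that progressively remove variance, and write $B_j:=R_j^*R_j$.

Round $j\ge0$ takes $N:=L_j\rho^{j+1}$ fresh copies $Z_r$ as candidates. Each receives an independent $U_r\sim\mathrm{Uniform}[0,1]$ and a score $p_r=1$. The candidates are screened in stages $i=1,\dots,j$:

1. Cut the $N$ candidates into consecutive batches of size $L_j\rho^i$.
2. For each surviving candidate $r$, compute the average $e_r$, over $L_j^2$ independent draws of a vector $\varepsilon$ of uniform signs for its batch, of
$$\varepsilon_rp_r^{-1/2}\Big\langle Z_r,\;B_i\sum_{r'}\varepsilon_{r'}p_{r'}^{-1/2}Z_{r'}\Big\rangle .$$
The sum is over the survivors in the batch, so $e_r$ estimates $\|R_iZ_r\|^2/p_r$.
3. Replace $p_r$ by $p_r\max\{e_r+1/(4\rho),\,1/\rho\}$. Discard $r$ if $U_r>p_r$.

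The final survivors become *landmarks*. Summing over them, set
$$\hat\Sigma_j:=\frac1N\sum_r\frac{R_jZ_r\otimes R_jZ_r}{p_r},\qquad R_{j+1}:=\Big(I-\frac{\hat\Sigma_j}{4\gamma_j}\Big)^{8\rho}R_j. \tag{1}$$
The round ends by storing the Gram matrix of all landmarks and making one trial call of the routine that applies $B_{j+1}$ (Appendix A.3).

We stop when $q$ units of time or $n/2$ observations have been used. Let $J$ be the number of completed rounds, and let $m_j$ be one plus the number of landmarks in $R_j$. The *fixed-design variant* omits the screening and keeps every candidate with $p_r=1$.

**Test Statistic.** Put $\Delta_j:=B_j-B_{j+1}$ for $j<J$ and $\Delta_J:=B_J$, so that $\sum_j\Delta_j=I$. Let
$$n_j:=\Big\lfloor\frac{\min\{n,q/m_{j+1}\}}{24(j+1)^2}\Big\rfloor\quad(j<J),\qquad n_J:=\Big\lfloor\frac{\sqrt q}{24}\Big\rfloor .$$
For each $j$, let $\hat\mu_j$ be the mean of $n_j$ fresh copies of $Z$, and take $n_j$ further copies $Z_{j,r}$. The second half of the sample suffices for all of these. Define
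$$\zeta_{j,r}:=\frac{\langle\Delta_j\hat\mu_j,Z_{j,r}\rangle}{n_j},\qquad \hat S:=\sum_{j,r}\zeta_{j,r},\qquad \hat V:=\sum_{j,r}\zeta_{j,r}^2 .$$
The test rejects if $\hat S>\sqrt{2\hat V\log(1/\alpha)}$. It accepts if some $n_j$ is zero, which can happen only for bounded $n$.

**Theorem 2 (Power of the adaptive test).** *Let $2\le n\le q\le n^2$. Both versions of the test run in $O(q)$ time and have level $\alpha$. There is $C=C(b,c_\lambda,\alpha,\beta)$ such that:*

1. *The adaptive test detects $C\big(n^{-1}+q^{-(2b+1)/4}\log^4q\big)$.*
2. *The fixed-design variant detects $C\big(n^{-1}+q^{-1+1/(4b)}\log^4q\big)$.*

*Proof (sketch).* After $j$ rounds, $\|R_j\Sigma R_j^*\|\le\gamma_j$. With screening this takes about $\gamma_j^{-1/b}$ landmarks, and without it about $\gamma_j^{-1}$. The statistic $\hat S$ is unbiased for $\mathrm{HSIC}/4$, and these counts control its variance. Appendix A gives the full proof. ∎

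Neither version uses $b$ or $c_\lambda$.

## 3 Lower Bounds on the Detectable Dependence

Both rates in Theorem 2 are optimal up to logarithmic factors.

**Theorem 3 (Limits of budgeted tests).** *There are $c,C>0$, depending only on $(b,c_\lambda,\alpha,\beta)$, such that the following holds for all $n$ and all $q\ge C$. Suppose that a level-$\alpha$ test with budget $q$ detects $r$. Then:*

1. *$r\ge c\big(n^{-1}+q^{-(2b+1)/4}\log^{-C}q\big)$.*
2. *If the test has a fixed design, $r\ge c\big(n^{-1}+q^{-1+1/(4b)}\log^{-C}q\big)$.*

The proof, in Appendix B, hides the dependence in one weak direction behind noise of rank $O(M)$. Its main step says that about $M^2$ entries must be read before this direction becomes visible, however they are chosen.

**Proposition 4 (A rank-one shift is hidden from adaptive queries).** *Let $D:=\lfloor M/\log^5M\rfloor$. For $i\le D^2$, let $a_i,a_i'\sim\mathcal N(0,I_M/M)$ and $g_i\sim\mathcal N(0,I_M)$. Let $\Gamma$ be an $M\times M$ standard Gaussian matrix, with all these variables independent. Put*
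$$T_{ij}:=a_ia_j'^\top+a_ja_i'^\top,\qquad W_{ij}:=\langle\Gamma,T_{ij}\rangle_F+M^{-1/2}\langle g_i,g_j\rangle .$$
*An algorithm is given all $a_i,a_i'$ and adaptively reads at most $D^2/2$ entries $W_{ij}+\theta s_is_j$. It chooses each sign $s_i$ itself when it first uses the index $i$. Then the total variation distance between the laws of its output for $\theta=0$ and $\theta=1/M$ tends to zero as $M\to\infty$, uniformly over algorithms.*

We prove this in Appendix C. Taking $q$ proportional to $n$ in the two theorems answers the questions of the introduction.

**Corollary 5 (Linear-time testing).**

1. *A single $O(n)$-time test detects an HSIC of order $1/n$ for every $b>3/2$.*
2. *For $1<b\le3/2$, the best rate with budget $O(n)$ is $n^{-(2b+1)/4}$, up to logarithmic factors.*
3. *For every $b>1$, the best rate with a fixed design and budget $O(n)$ is $n^{-1+1/(4b)}$, up to logarithmic factors. This is worse than the adaptive rate by a power of $n$.*

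We do not determine whether a logarithmic loss is necessary at $b=3/2$. The lower bounds do not apply to methods that are given extra structure, such as a Fourier representation of the kernel.

# Supplementary Material

## A Proof of Theorem 2

### A.1 Notations

For the adaptive test, replace $b$ by $\min\{b,8/5\}$ and put $\kappa:=1/b$. This loses nothing: Assumption 1 remains true, and at $b=8/5$ the claimed rate is already $O(1/n)$. For the fixed-design variant, put $\kappa:=1$. In both cases
$$2\kappa\ge5/4,\qquad 16\rho+1\le\rho^{2\kappa}/2. \tag{2}$$

Write $\xi:=1-1/(2b)$ and $\Sigma_j:=R_j\Sigma R_j^*$. The symbol $\lesssim$ hides constants depending on $(b,c_\lambda,\alpha,\beta)$. If $\|R_j\|\le1$ and $\|\Sigma_j\|\le\gamma_j$, then $\lambda_i(\Sigma_j)\le\min\{\gamma_j,c_\lambda i^{-b}\}$. Summing over $i$ gives
$$\operatorname{tr}\Sigma_j\lesssim\gamma_j^{1-1/b},\qquad\|\Sigma_j\|_{\rm HS}\lesssim\gamma_j^{\xi}. \tag{3}$$

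### A.2 Bounding $\|\Sigma_j\|$ and the Number of Landmarks

Consider the rounds run without stopping. We show that, with probability at least $1-\beta/2$, for all $j$,
$$B_{j+1}\preceq B_j,\qquad\|\Sigma_j\|\le\gamma_j,\qquad m_j\lesssim(j+1)\rho^{j\kappa}. \tag{4}$$
Initially $\|\Sigma_0\|\le1$. Condition on the first $j$ rounds having succeeded, and consider round $j$ of the adaptive test. Call an event *likely* if it fails with probability at most $C\rho^{j+1}e^{-cL_j}$, for absolute constants $C,c$.

**Ideal scores.** For a candidate $Z$, put
$$\pi_0:=1,\qquad \pi_i:=\max\{\|R_iZ\|^2,\pi_{i-1}/\rho\}.$$
This sequence is nonincreasing. Since $\mathbb E\pi_i\le\operatorname{tr}\Sigma_i+\mathbb E\pi_{i-1}/\rho$, (3) gives $\mathbb E\pi_i\lesssim\gamma_i^{1-1/b}$.

We claim that every score computed at stage $i$ lies in $[\pi_i,2\pi_i]$. This holds at $i=0$. Assume it through stage $i-1$, and put $y_r:=R_iZ_r/\sqrt{p_r}$ for the survivors entering stage $i$. Then $\|y_r\|\le1$, and within a batch
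$$\sum_{\rm survivors}y_r\otimes y_r\preceq\sum_{\rm batch}\mathbf 1\{U\le2\pi_{i-1}\}\frac{R_iZ\otimes R_iZ}{\pi_{i-1}} .$$
The $L_j\rho^i$ summands on the right are i.i.d., have norm at most one, and have mean at most $2\gamma_iI$. By Lemma 6 with $t=\gamma_i$, it is likely that their sum is at most $4L_jI$.

On that event, $\sum_{r'}\langle y_r,y_{r'}\rangle^2\le4L_j$. The error $e_r-\|y_r\|^2$ is an average of $L_j^2$ independent copies of $\sum_{r'\ne r}\varepsilon_r\varepsilon_{r'}\langle y_r,y_{r'}\rangle$. By Hoeffding's inequality, it is likely to be at most $1/(4\rho)$ in absolute value. Then
$$\|R_iZ_r\|^2\le p_r\big(e_r+\tfrac1{4\rho}\big)\le\|R_iZ_r\|^2+\pi_{i-1}/\rho\le 2\pi_i .$$
Together with $\pi_{i-1}/\rho\le p_r/\rho\le2\pi_i$, this proves the claim.

**Counts.** The survivors of stage $i$ include all candidates with $U\le\pi_i$, and all satisfy $U\le2\pi_i$. By Chernoff's bound, it is likely that a batch enters stage $i$ with $\lesssim L_j\rho^{i/b}$ survivors. Likewise, it is likely that the round yields $\lesssim L_j\rho^{j/b}$ landmarks.

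**The new operator.** For $a\in\{1,2\}$, let $\hat\Sigma^{(a)}$ be the average over all $N$ candidates of $\mathbf 1\{U\le a\pi_j\}R_jZ\otimes R_jZ/\pi_j$. Then
$$\tfrac12\hat\Sigma^{(1)}\preceq\hat\Sigma_j\preceq\hat\Sigma^{(2)},\qquad\mathbb E\hat\Sigma^{(1)}=\Sigma_j,\qquad\mathbb E\hat\Sigma^{(2)}\preceq2\Sigma_j .$$
By Lemma 6 with $t=\gamma_{j+1}/4$, it is likely that
$$\Sigma_j\preceq4\hat\Sigma_j+\tfrac12\gamma_{j+1}I,\qquad\hat\Sigma_j\preceq4\gamma_jI. \tag{5}$$
For the fixed-design variant, Lemma 6 gives (5) directly, and the count is deterministic.

By (5), the factor multiplying $R_j$ in (1) is a contraction, so $B_{j+1}\preceq B_j$. Since $x(1-x)^{16\rho}\le1/(32\rho)$ on $[0,1]$,
$$\|\Sigma_{j+1}\|\le\frac{16\gamma_j}{32\rho}+\frac{\gamma_{j+1}}2=\gamma_{j+1}.$$
The round involves $O((j+1)N)$ likely events. For $L$ large in terms of $\beta$, it fails with probability at most $\beta2^{-j-2}$. This proves (4).

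### A.3 Running Time

For any $v$, the vectors $R_jv-v$ and $R_j^*v-v$ are combinations of landmarks. The level-$j$ routine takes the inner products of $v$ with the landmarks of $R_j$ and returns the coefficients of either combination. Let $t_j$ be its running time, which does not depend on $v$.

Applying $\hat\Sigma_j$ takes two level-$j$ calls and a bounded number of multiplications by the stored Gram matrix. Hence (1) gives
$$t_{j+1}\le(16\rho+1)t_j+O(m_{j+1}^2).$$
Applying $B_j$ takes two level-$j$ calls and one such multiplication. On the event of Section A.2, (2) and (4) yield $t_j\lesssim(j+1)^2\rho^{2j\kappa}$.

For a batch with $s$ survivors, one draw of signs at stage $i$ costs $O((s+m_i)^2+t_i)$. Round $j$ has $\rho^{j+1-i}$ batches at this stage, with $L_j^2$ draws each. Since $2\kappa>1$, on the same event
$$\text{rounds }0,\dots,j\text{ together cost }\lesssim(j+1)^4\rho^{2j\kappa}. \tag{6}$$

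The overall $O(q)$ bound holds on every event. Selection takes time at most $q$ by construction. As it includes the Gram matrices and trial calls, $m_J\le2\sqrt q$, and one call of each $B_j$ costs $O(q)$ in total.

For $j<J$, the vector $\Delta_j\hat\mu_j$ is a combination of landmarks alone. The remaining work at level $j$ is therefore $O(n_jm_{j+1})=O(q/(j+1)^2)$. At level $J$ it is $O((n_J+m_J)^2)=O(q)$.

Also $J\le\log n$ and $\min\{n,q/m_{j+1}\}\ge\sqrt n/2$, so all $n_j$ are positive for large $n$. Without screening, all sizes and evaluated pairs are determined in advance, so that variant has a fixed design.

### A.4 Level and Power

Under independence, condition on the selection phase and on all $\hat\mu_j$. The $\zeta_{j,r}$ are then independent and symmetric. Conditioning also on their absolute values, Hoeffding's inequality bounds the rejection probability by $\alpha$.

For the power, we may assume that $n$ is large, since $\mathrm{HSIC}\le4$ and $C$ can be increased. Condition on a selection phase satisfying (4) and (6). Then $\mathbb E\hat S=\|\mu\|^2$.

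Since $0\preceq\Delta_j\preceq B_j$, we have $\|\Sigma^{1/2}\Delta_j\Sigma^{1/2}\|_{\rm HS}\le\|\Sigma_j\|_{\rm HS}$. Consequently
$$\langle\Delta_j\mu,\Sigma\Delta_j\mu\rangle\le\|\Sigma_j\|_{\rm HS}\langle\mu,\Delta_j\mu\rangle,\qquad\operatorname{tr}(\Delta_j\Sigma\Delta_j\Sigma)\le\|\Sigma_j\|_{\rm HS}^2 .$$
Put $w^2:=\sum_{j\le J}\|\Sigma_j\|^2_{\rm HS}/n_j^2$. The levels use independent data, so
$$\max\{\operatorname{var}\hat S,\ \mathbb E\hat V\}\le\sum_j\Big[\frac{2\langle\Delta_j\mu,\Sigma\Delta_j\mu\rangle}{n_j}+\frac{\operatorname{tr}(\Delta_j\Sigma\Delta_j\Sigma)}{n_j^2}\Big]\le2w\|\mu\|^2+w^2 .$$
By the inequalities of Chebyshev and Markov, the test rejects with conditional probability at least $1-\beta/2$ once $\|\mu\|^2\ge C(\alpha,\beta)w$.

It remains to bound $w$. Put $\nu:=(1+\xi/\kappa)/2$. This equals $(2b+1)/4$ for $\kappa=1/b$, and $1-1/(4b)$ for $\kappa=1$. For $j<J$, (3) and (4) give
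$$\frac{\|\Sigma_j\|_{\rm HS}}{n_j}\lesssim\frac{(j+1)^2\rho^{-j\xi}}n+\frac{(j+1)^3\rho^{-j\xi}\min\{\rho^{j\kappa},\sqrt q\}}q .$$
The first terms sum to $O(1/n)$. If $\kappa<\xi$, the second terms sum to $O(1/q)$. Otherwise $\min\{\rho^{j\kappa},\sqrt q\}\le\rho^{j\xi}q^{(1-\xi/\kappa)/2}$, and they sum to $O(q^{-\nu}\log^4q)$.

The last level contributes $O(\rho^{-J\xi}/\sqrt q)$. There are two cases.

- If time ran out, (6) gives $\rho^{2J\kappa}\gtrsim q/\log^4q$. The contribution is $O(q^{-\nu}\log^4q)$, since $2\xi/\kappa\le4$.
- If the observations ran out, $\rho^J\gtrsim n/\log n$. The contribution is $O(1/n)$, since $\xi>1/2$ and $q\ge n$.

Thus $w\lesssim1/n+q^{-\nu}\log^4q$. ∎

## B Proof of Theorem 3

For the term $1/n$, take two uniform signs with correlation $\epsilon$, and linear kernels scaled to satisfy Assumption 1. HSIC is of order $\epsilon^2$, and the Kullback–Leibler divergence of the sample from the null is at most $n\epsilon^2$. Pinsker's inequality gives $r\gtrsim1/n$.

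**The instance.** Let $p,\tau\in(0,1]$ satisfy $p\tau=M^{1-b}$. Take $\mathcal Y=\{\pm1\}$ with $l(y,y')=yy'$. Take $\mathcal X=\{1,\dots,N\}$, with $N$ sufficiently large in terms of $n$ and $M$. Below, $o(1)$ refers to $M\to\infty$.

Draw $\Gamma$ and, for each $x$, vectors $a_x,a_x',g_x$ as in Proposition 4. Independently, give each $x$ a uniform sign $s_x$, and *mark* it with probability $p$. Define
$$K(x,x'):=\frac1{10}\Big[\langle a_x,a_{x'}\rangle+\langle a'_x,a'_{x'}\rangle+\frac{W_{xx'}+s_xs_{x'}/M}{3\sqrt M}\Big].$$
With probability $1-o(1)$ we have $\|\Gamma\|\le3\sqrt M$ (Lemma 11). Then
$$0\preceq\Theta:=\begin{pmatrix}I&\Gamma/(3\sqrt M)\\ \Gamma^\top/(3\sqrt M)&I\end{pmatrix}\preceq2I,$$
and $K$ has the feature map
$$\psi(x)=10^{-1/2}\Big(\Theta^{1/2}(a_x,a_x'),\ (3M)^{-1/2}g_x,\ (3M^{3/2})^{-1/2}s_x\Big)\in\mathbb R^{3M+1}.$$

Call $x$ *active* if it is marked and $\|a_x\|^2,\|a_x'\|^2,\|g_x\|^2/M\le2$. In that case $K(x,x)\le1$. For two active points, set
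$$k(x,x'):=\tau K(x,x')+\sqrt{1-\tau K(x,x)}\sqrt{1-\tau K(x',x')}.$$
Set $k=1$ for two inactive points, and $k=0$ for one of each. This kernel is positive semidefinite with unit diagonal.

Let $X$ be uniform on $\mathcal X$. Under the null, $Y$ is an independent uniform sign. Under the alternative, $Y=s_X$.

**Eigenvalues and signal.** Since $y^2=1$, the eigenvalues of $\bar\Sigma$ are those of $k$ under the uniform law. For large $N$, the law of large numbers gives the next two facts with probability $1-o(1)$.

First, the feature $\sqrt\tau\,\psi\,\mathbf 1_{\rm active}$ has second moment at most $(p\tau/M)I=M^{-b}I$. The rest of $k$ has rank at most two. Hence $\lambda_1,\lambda_2\le1$, the next $3M+1$ eigenvalues are at most $M^{-b}$, and the others vanish. So $\lambda_i\le6^bi^{-b}$, and multiplying $k$ by $\min\{1,6^{-b}c_\lambda\}$ enforces Assumption 1.

Second, under the alternative, $\operatorname{cov}(s_X\mathbf 1_{\rm active}(X),Y)\ge p/2$. The last coordinate of $\psi$ therefore gives
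$$\mathrm{HSIC}\gtrsim p^2\tau M^{-3/2}. \tag{7}$$

**Choice of parameters.** For part 1, take $p=1$, $\tau=M^{1-b}$, and $M\asymp\sqrt q\log^5q$ with $D^2\ge6q$. For part 2, take $\tau=1$, $p=M^{1-b}$, and $M^{2b}\asymp q\log^{11}q$ with $D^2\ge p^2q\log M$. The right side of (7) is then $M^{-b-1/2}$ or $M^{1/2-2b}$, respectively. These are the claimed rates.

**The hypotheses cannot be distinguished.** Each newly queried point violates the norm bounds with probability $e^{-\Omega(M)}$, and $q$ is polynomial in $M$. At a cost of $o(1)$, we may therefore answer as if every marked point were active, taking positive parts under the square roots.

Condition on the sample, the signs, the marks and the test's random choices. Only evaluations of $k$ at two distinct marked points remain unknown. Each can be computed from three queries of the kind in Proposition 4, after numbering points in order of first use.

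In part 1 there are at most $D^2/6$ such evaluations. In part 2 the design is independent of the marks, so their expected number is at most $p^2q=o(D^2)$. Thus there are at most $D^2/6$ with probability $1-o(1)$.

By Proposition 4, deleting the term $s_xs_{x'}/M$ from $K$ changes the rejection probability by $o(1)$ under either hypothesis. After this deletion, the kernel is independent of the sample. Averaged over the signs, the sample has the same law under both hypotheses, unless two observations share an $x$. That has probability at most $n^2/N=o(1)$.

The average rejection probabilities under the two hypotheses therefore differ by $o(1)$. Since $\alpha<1-\beta$, the test cannot detect the value in (7). ∎

## C Proof of Proposition 4

**Overview of the proof.** For each possible list of queries, we move the Gaussian variables so that the answers shift up or down by the required amount. In the Hellinger affinity, the first-order changes of the Gaussian density cancel, even though the list depends on the answers. A matrix martingale controls the remaining second-order term. All constants in this appendix are absolute.

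### C.1 Notations

Let $A,A'$ have columns $a_i,a_i'$. Condition on matrices satisfying Lemma 7, and on the algorithm's random choices. We may assume that it queries exactly $q_0:=\lfloor D^2/2\rfloor$ distinct unordered pairs $e=\{i,j\}$, with $i=j$ allowed.

Put $\eta:=1/(2M)$ and $h_e:=\eta s_is_j$. Subtracting the known number $h_e$ from each answer reduces the problem to comparing $\theta=-\eta$ with $\theta=\eta$. A *design* is an ordered list of queries together with the chosen signs.

An index is *heavy* at time $t$ if it belongs to more than $D$ of the first $t$ pairs, and *light* otherwise. Let $S_t$ be the set of heavy indices, so that $|S_t|\le D$. Let $F_t$ consist of those among the first $t$ pairs that avoid $S_t$. Define
$$\mathcal W_t:=\operatorname{span}\{a_iz^\top,\ za_i'^\top:i\in S_t,\ z\in\mathbb R^M\},\qquad\mathcal V_t:=\mathcal W_t+\operatorname{span}\{T_e:e\in F_t\}.$$
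If $e$ meets $S_t$, then $T_e\in\mathcal W_t$. So the spaces $\mathcal V_t$ increase, and $\mathcal V_t$ contains $T_e$ for all of the first $t$ queries.

Write $T_e=AE_eA'^\top$, where $E_e:=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$. By Lemma 7, the distance from $\sum_{e\in F_t}z_eT_e$ to $\mathcal W_t$ is at least $\|z\|/4$. Hence there are unique dual vectors $f_e^t\in\mathcal V_t\cap\mathcal W_t^\perp$, for $e\in F_t$, with $\langle f_e^t,T_{e'}\rangle=\mathbf 1\{e=e'\}$ for $e'\in F_t$. Setting $f_e^t:=0$ for $e\notin F_t$, we have
$$\Big\|\sum_ez_ef_e^t\Big\|_F\le4\|z\|\quad\text{for all }z. \tag{8}$$
We omit $t$ when $t=q_0$.

### C.2 Shifting the Answers for a Given Design

The latent variable $\omega:=(\Gamma,(g_i))$ has a standard Gaussian density $\varphi$. Let $\mathcal E$ be the event that any $D$ of the vectors $g_i/\sqrt M$ form a matrix with squared singular values in $[1/2,2]$. By Lemma 7, $\mathbb P(\mathcal E)=1-o(1)$. Fix a design.

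**Two heavy indices.** Let $w,w'$ be the shortest vectors with $\langle w,a_i\rangle=\langle w',a_i'\rangle=s_i$ for $i\in S$. Then $\|w\|^2,\|w'\|^2\le2D$. Put
$$\Gamma_0:=\tfrac\eta2ww'^\top,\qquad h'_e:=h_e-\langle\Gamma_0,T_e\rangle .$$
Thus $\|\Gamma_0\|_F\le\eta D$, and $h'_e=0$ when both indices are heavy.

The numbers $\langle w,a_i\rangle^2$ equal one on $S$ and sum to at most $4D$ over any $D$ indices. Separating the $D$ largest light ones, we get $\langle w,a_i\rangle^2\le4+\delta_i$, where $\delta\ge0$ is supported on light indices and $\sum_i\delta_i\le4D$. Define $\delta'$ likewise for $w'$.

There are at most $D^2$ ordered queried pairs $(i,j)$, and light indices have at most $D$ partners. So $\sum_{(i,j)}(4+\delta_i)(4+\delta'_j)\le64D^2$, and therefore $\|h'\|\lesssim\eta D$.

**One heavy index.** For light $j$, let $v_j$ be the shortest vector with $M^{-1/2}\langle g_i,v_j\rangle=h'_{ij}$ for all heavy partners $i$ of $j$. It exists almost surely and depends on $\omega$ only through $(g_i)_{i\in S}$. Put $v_i:=0$ for $i\in S$. On $\mathcal E$,
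$$\sum_j\|v_j\|^2\le2\|h'\|^2\lesssim\eta^2D^2. \tag{9}$$

**No heavy index.** For $e=\{i,j\}\in F$, put
$$h''_e:=h'_e-M^{-1/2}\big(\langle v_i,g_j\rangle+\langle g_i,v_j\rangle\big).$$
Each light index has at most $D$ partners, so $\|h''\|\lesssim\eta D$ on $\mathcal E$. Define
$$\omega_1:=\Big(\Gamma_0+\sum_{e\in F}h''_ef_e,\ (v_i)\Big),\qquad\omega_2:=\Big(-M^{-1/2}\sum_{e=\{i,j\}\in F}\langle v_i,v_j\rangle f_e,\ 0\Big),$$
and $\Phi_\pm(\omega):=\omega\pm\omega_1+\omega_2$. Substituting in each of the three cases gives
$$W_e(\Phi_\pm\omega)=W_e(\omega)\pm h_e\quad\text{for every queried }e. \tag{10}$$

The maps $\Phi_\pm$ fix the heavy $g_i$, translate the light $g_j$ by a function of the heavy ones, and translate $\Gamma$ by a function of $(g_i)$. Up to null sets, they are therefore bijections preserving Lebesgue measure. By (8), (9) and $\eta D=o(1)$, both $\|\omega_1\|$ and $\|\omega_2\|$ are $o(1)$ on $\mathcal E$, uniformly over designs.

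### C.3 Bounding the Hellinger Affinity

From now on, use at each $\omega$ the design that the algorithm follows when $\theta=0$. Put $\varphi_\pm(\omega):=\varphi(\Phi_\mp\omega)$.

Let $\mathcal B$ be a measurable set of answer sequences that all produce the same design, and let $W(\omega)$ be the vector of entries in that design. The answers for $\theta=0$ lie in $\mathcal B$ exactly when $W(\omega)\in\mathcal B$. By (10) and a change of variables,
$$\int\mathbf 1\{W(\omega)\in\mathcal B\}\varphi_\pm(\omega)\,\mathrm d\omega=\int\mathbf 1\{W(\omega)\pm h\in\mathcal B\}\varphi(\omega)\,\mathrm d\omega .$$
The right side is the probability of $\mathcal B$ when $\theta=\pm\eta$.

Summing over the finitely many designs shows that $\varphi_\pm$ are probability densities. The two laws of the answers are their images under one and the same map. By data processing, the Hellinger affinity of those laws is at least
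$$\int\sqrt{\varphi_+\varphi_-}=\mathbb E_{\omega\sim\varphi}\exp\Big(-\tfrac12\|\omega_1\|^2-\tfrac12\|\omega_2\|^2-\langle\omega,\omega_2\rangle\Big). \tag{11}$$

Let $G:=\sum_{e\in F}\langle\Gamma,f_e\rangle E_e$. The matrix $(\langle v_i,v_j\rangle)$ is positive semidefinite, so
$$|\langle\omega,\omega_2\rangle|\le M^{-1/2}\|G\|\sum_j\|v_j\|^2 .$$
It now suffices to show that $\|G\|\le\sqrt M$ with probability $1-o(1)$. Then (9) makes (11) tend to one, and the total variation distance tends to zero.

### C.4 Bounding $\|G\|$

Condition on $(g_i)$, and let $P_t$ be the orthogonal projection onto $\mathcal V_t$. This space is determined by the first $t-1$ answers. So, given $P_1\Gamma,\dots,P_{t-1}\Gamma$, the increment $\Xi_t:=(P_t-P_{t-1})\Gamma$ is standard Gaussian in $\mathcal V_t\ominus\mathcal V_{t-1}$.

Let $\sigma(e)$ be the last time $t\le q_0$ at which $e$ avoids $S_t$. Then $f_e^t=0$ for $t>\sigma(e)$. Moreover,
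$$P_tf_e^{t'}=f_e^t\qquad\text{for }t\le t'\le\sigma(e). \tag{12}$$
Indeed, both sides lie in $\mathcal V_t$, are orthogonal to $\mathcal W_t$, and have inner product $\mathbf 1\{e=e'\}$ with $T_{e'}$ for every $e'\in F_t$.

Consider the matrix martingale with final value
$$\tilde G:=\sum_t\sum_e\langle\Xi_t,f_e^t\rangle E_e .$$
By (12), $G$ is the restriction of $\tilde G$ to the indices that are light at time $q_0$. Hence $\|G\|\le\|\tilde G\|$. The predictable quadratic variation of $\tilde G$ is $\sum_{e,e'}\Psi_{ee'}E_eE_{e'}$, where
$$z^\top\Psi z=\sum_t\Big\|(P_t-P_{t-1})\sum_{e:\,\sigma(e)\ge t}z_ef_e^t\Big\|_F^2 .$$

We bound $\Psi$ by the dyadic argument of Rademacher and Menshov. Partition $\{(t,\sigma):1\le t\le\sigma\le q_0\}$ into $O(\log M)$ families of rectangles $I\times I'$. One family consists of the diagonal points. Each other family consists of the pairs (left half, right half) of the dyadic intervals of one length. Within a family, the sets $I$ are disjoint, as are the sets $I'$.

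For a rectangle, put $t':=\max I\le\min I'$. By (12) and (8),
$$\sum_{t\in I}\Big\|(P_t-P_{t-1})\sum_{\sigma(e)\in I'}z_ef_e^t\Big\|_F^2\le\Big\|\sum_{\sigma(e)\in I'}z_ef_e^{t'}\Big\|_F^2\le16\sum_{\sigma(e)\in I'}z_e^2 .$$
Summing within each family, and using the triangle inequality across families, gives $\|\Psi\|\lesssim\log^2M$.

The matrix $\Psi$ is supported on $F^*:=\bigcup_tF_t$, and every index belongs to at most $D$ pairs of $F^*$. Since $\Psi\mapsto\sum\Psi_{ee'}E_eE_{e'}$ preserves the semidefinite order,
$$\sum_{e,e'}\Psi_{ee'}E_eE_{e'}\preceq\|\Psi\|\sum_{e\in F^*}E_e^2\preceq CD\log^2M\cdot I .$$
Expand each $\Xi_t$ in a predictable orthonormal basis and apply Lemma 9. This gives
$$\mathbb P(\|\tilde G\|>\sqrt M)\le2D^2\exp\Big(-\frac{cM}{D\log^2M}\Big)=o(1).\qquad∎$$

## D Helper Lemmas

**Lemma 6 (Regularized covariance bounds).** *Let $y_1,\dots,y_N$ be i.i.d. in a separable Hilbert space, with $\|y_r\|\le1$. Let $S$ be their second moment operator and $\hat S$ its empirical version. For $0<t\le1$, with probability at least $1-Ct^{-1}e^{-cNt}$,*
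$$\tfrac12S-tI\preceq\hat S\preceq\tfrac32S+tI .$$

*Proof.* Put $w_r:=(S+2tI)^{-1/2}y_r$ and $X_r:=w_r\otimes w_r-\mathbb E[w_r\otimes w_r]$. Then $\|X_r\|\le1/(2t)$. For any rank-one projection $\Pi$,
$$\sum_r\mathbb EX_r^2\preceq V:=\frac N{2t}\big(\mathbb E[w_1\otimes w_1]+\Pi\big).$$
Here $\|V\|\le N/t$ and $\operatorname{tr}V/\|V\|\le2/t$. Lemma 8(2) gives $\|\sum_rX_r\|\le N/2$ with the stated probability, and this implies the claim. If $Nt$ is too small for that lemma to apply, the statement is trivial for large $C$. ∎

**Lemma 7 (Two-sided Gaussian sketches preserve sparse matrices).** *Let $D=\lfloor M/\log^5M\rfloor$, and let $A,A'$ be independent $M\times D^2$ matrices with i.i.d. $\mathcal N(0,1/M)$ entries. Call a $D^2\times D^2$ matrix $Q$ admissible if it has at most $D$ nonzero entries in each row and each column, and at most $D^2$ in total. With probability $1-o(1)$:*

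1. *Any $D$ columns of $A$, or of $A'$, have squared singular values in $[1/2,2]$.*
2. *For every $S$ with $|S|\le D$, and every admissible $Q$ vanishing on the rows and columns in $S$,*
$$\|\Pi_SAQA'^\top\Pi_S'\|_F\ge\|Q\|_F/4 .$$
*Here $\Pi_S$ and $\Pi'_S$ project onto the orthogonal complements of the columns of $A$ and $A'$ indexed by $S$.*

*Proof.* There are $e^{o(M)}$ index sets of size at most $D$. By Lemma 11 and a union bound, part 1 fails with probability $e^{-\Omega(M)}$. The same holds if the matrices have $M'\in[M-D,M]$ rows.

For part 2, fix $S$ and condition on its columns. The other projected columns are independent Gaussian vectors in dimension $M'=M-|S|$. So it suffices to treat $S=\emptyset$, with $M'$ rows and failure probability $e^{-\Omega(M)}$.

Condition on $A$ satisfying part 1, and let $\mathcal A:=\{AQ:Q\text{ admissible},\ \|Q\|_F=1\}$. Applying part 1 to each column of $Q$ shows that $1/2\le\|Y\|_F^2\le2$ for $Y\in\mathcal A$.

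We cover $\mathcal A$ in operator norm by random sparsification, following Maurey's method. Let $1/M\le\epsilon\le3$ and $\ell:=C\log M$. Let $r_i$ and $c_j$ be the squared row and column norms of $Q$. Form $\tilde Q$ by keeping each nonzero entry independently with probability
$$p_{ij}:=\min\Big\{1,\ \frac{\ell(r_i+c_j+1/D)}{\epsilon^2}+\frac{\ell|Q_{ij}|}\epsilon\Big\}$$
and dividing it by $p_{ij}$. Admissibility gives $\sum|Q_{ij}|\le D$, and the expected number of kept entries is $O(\ell D/\epsilon^2)$.

The matrix $A(\tilde Q-Q)$ is a sum of independent centered terms, one for each nonzero entry with $p_{ij}<1$. Each has norm at most $2\epsilon/\ell$. The two variance parameters are at most
$$\max_j\sum_{i:\,p_{ij}<1}\frac{\|a_i\|^2Q_{ij}^2}{p_{ij}}\le\frac{2\epsilon^2}\ell\qquad\text{and}\qquad\frac{\epsilon^2}\ell\Big\|\sum_i\frac{r_i}{r_i+1/D}a_ia_i^\top\Big\|\le\frac{2\epsilon^2}\ell .$$
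For the last inequality, the weights lie in $[0,1]$ and sum to at most $D$. They are thus a convex combination of indicators of sets of size at most $D$, and part 1 applies.

By Lemma 8(1) and Markov's inequality, some realization has $\|A(\tilde Q-Q)\|\le\epsilon/2$ and $O(\ell D/\epsilon^2)$ nonzero entries. These entries are bounded by one. Rounding them to multiples of $M^{-4}$ shows that the covering numbers satisfy
$$\log\mathcal N(\mathcal A,\epsilon)\lesssim D\log^2M/\epsilon^2 .$$
For $\epsilon<1/M$, rounding $Q$ itself gives $\log\mathcal N(\mathcal A,\epsilon)\lesssim D^2\log(M/\epsilon)$. Hence
$$\int_0^\infty\sqrt{\log\mathcal N(\mathcal A,\epsilon)}\,\mathrm d\epsilon\lesssim\sqrt D\log^2M=o(\sqrt M).$$

Finally, $\|YA'^\top\|_F=\|M^{-1/2}(I_{M'}\otimes Y)z\|$ for a standard Gaussian vector $z$. Apply Lemma 10 to these matrices, for which $d_F\le\sqrt2$, $d\le\sqrt{2/M}$ and $\mathcal I=o(1)$. With failure probability $e^{-\Omega(M)}$, all $Y\in\mathcal A$ satisfy
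$$\|YA'^\top\|_F^2\ge\frac{M'}M\|Y\|_F^2-\frac14\ge\frac1{16}.\qquad∎$$

## E External Lemmas

**Lemma 8 (Matrix Bernstein inequalities; Tropp, 2015, Theorems 6.1.1 and 7.7.1).** *Let $X_r$ be independent and centered, with $\|X_r\|\le R$.*

1. *For $d_1\times d_2$ matrices, put $v:=\max\{\|\sum\mathbb EX_rX_r^\top\|,\|\sum\mathbb EX_r^\top X_r\|\}$. Then*
$$\mathbb E\Big\|\sum X_r\Big\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac R3\log(d_1+d_2).$$
2. *If the $X_r$ are self-adjoint and $\sum\mathbb EX_r^2\preceq V$, then for $x\ge\|V\|^{1/2}+R/3$,*
$$\mathbb P\Big(\Big\|\sum X_r\Big\|>x\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+Rx/3}\Big).$$

Part 2 extends to separable Hilbert spaces by finite-rank approximation (Minsker, 2017).

**Lemma 9 (Gaussian matrix martingales; Tropp, 2011, Theorem 2.3).** *Let $z_t$ be adapted and conditionally standard normal. Let $H_t$ be predictable symmetric $d\times d$ matrices with $\|\sum H_t^2\|\le v$ almost surely. Then $\mathbb P(\|\sum z_tH_t\|\ge x)\le2de^{-x^2/(2v)}$.*

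**Lemma 10 (Suprema of chaos processes; Krahmer et al., 2014, Theorem 3.1, with Dudley's bound).** *Let $\mathcal A$ be a set of matrices with Frobenius norms at most $d_F$ and operator norms at most $d$. Let $\mathcal I:=\int_0^\infty\sqrt{\log\mathcal N(\mathcal A,\epsilon)}\,\mathrm d\epsilon$, with covering numbers in operator norm. For a standard Gaussian vector $z$ and $x>0$,*
$$\sup_{Y\in\mathcal A}\big|\|Yz\|^2-\|Y\|_F^2\big|\le C(\mathcal I^2+\mathcal Id_F+d_Fd)+x$$
*except with probability $2\exp\big(-c\min\{x^2/(d^2(\mathcal I+d_F)^2),\ x/d^2\}\big)$.*

**Lemma 11 (Gaussian singular values; Vershynin, 2012, Corollary 5.35).** *For $m\ge d$, all singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$.*
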